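\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[top=2cm,bottom=2cm,left=1.5cm,right=1.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{{\mathbf{r}}}
\newcommand{\D}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the two-impulse theorem for an open qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How fast can one unbounded coherent control steer a qubit that is damped by a zero-temperature environment? Lokutsievskiy, Pechen and Zelikin proved that a reachable state is attained in minimal time by two impulses with an analytic control between them, and they estimated this time. We give a short, self-contained proof of both results. The hardest step of the original argument, a blow-up of the extremal flow at its degenerate points, is replaced by one differential inequality that follows from conservation of the Hamiltonian. The proof also shows that the control between the impulses is analytic on the closed time interval, so the initial singularity allowed by the original theorem never occurs. Under the original restriction on the purity of the target, the constant $e$ in the upper estimate improves to $\ln3$.
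\end{abstract}

\section{Introduction}

Qubit initialization, spin saturation in magnetic resonance and many other tasks of quantum technology call for preparing a state as quickly as possible~\cite{Koch,Lapert}. A coherent field alone cannot change the purity of a state, so the fastest protocol generally has to make use of the environment. The two-level system is the basic model in which such protocols can be studied exactly.

For a closed qubit with unbounded driving, Hegerfeldt~\cite{Hegerfeldt} found optimal protocols that begin and end with an impulse. Dissipative qubits with a bounded control were treated by the maximum principle in~\cite{Sugny,Lapert,Lin}, and the case of fast control of all rotations in~\cite{Malvetti}. For a single unbounded control, Lokutsievskiy and Pechen~\cite{LP} reduced the dynamics to a planar system and estimated the reachable set. Its boundary was recently determined by Abraamian, Lokutsievskiy and Pechen~\cite{ALP}.

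We consider this last setting. The density matrix obeys the master equation
\begin{equation}
\label{eq:master}
\frac{\D\rho}{\D t}=-\frac{\mathrm i}{2}\bigl[\omega\sigma_z+\kappa u(t)\sigma_x,\rho\bigr]
+\gamma\Bigl(L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}\Bigr),
\qquad L=\frac12(\sigma_x+\mathrm i\sigma_y),
\end{equation}
with constants $\omega,\kappa,\gamma>0$ and an unbounded real control $u$ that may contain impulses. The problem is
\[
\rho(0)=\rho_0,\qquad\rho(T)=\rho_1,\qquad T\to\min.
\]
Lokutsievskiy, Pechen and Zelikin established the structure of an optimal control and estimated the minimal time~\cite[Theorems~1 and~2]{LPZ}. We reprove both theorems in a slightly stronger form.
\begin{itemize}
\item The minimal time equals that of the planar system. If it is finite, it is attained by a control made of impulses at $t=0$ and $t=T$ and a function analytic on all of $[0;T]$ (Theorem~\ref{thm:structure}). For some pure initial states, \cite{LPZ} allows this function an integrable singularity at $t=0$.

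\item Let $\mu_j=\sqrt{2\operatorname{tr}\rho_j^2-1}$, and put $\sigma=1$ if $\mu_1\ge\mu_0$ and $\sigma=-1$ otherwise. Then
\[
\frac1\gamma\ln\frac{1-\sigma\mu_0}{1-\sigma\mu_1}\le T\le
\frac\pi\omega+\frac{\ln3}{\gamma}+\frac1\gamma\ln\frac{1-\sigma\mu_0}{1-\sigma\mu_1},
\]
where the first inequality assumes $\mu_1<1$ and the second assumes $\mu_1\le1-\frac{\pi\gamma}{2\omega}$ (Theorem~\ref{thm:time}). The estimate in~\cite{LPZ} has $e$ in place of $\ln3$.
\end{itemize}

The only earlier proof we know is that of~\cite{LPZ}. From~\cite{LP,LPZ} we keep the planar reduction with its reflection symmetry, the passage from Filippov's theorem and the maximum principle to the implicit function theorem, and the three-arc protocol for the upper estimate. No result of these papers is assumed. The simplification comes from three observations.
\begin{itemize}
\item The main difficulty is to exclude instants at which the maximum principle does not determine the control. In~\cite[Lemma~4]{LPZ} this takes a measure-theoretic argument, a polar blow-up, and an asymptotic analysis of infinitely winding solutions. We observe that the maximum $M$ of the control-dependent part of the Hamiltonian satisfies $|\dot M|\le\gamma M$. So it vanishes either identically or nowhere.

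\item A sum-of-squares identity shows that the maximizing control is unique. We therefore need not study the curvature or convexity of the velocity sets.

\item The multiplier in that identity cancels the singularity of the cylindrical coordinates. Optimal planar trajectories then lift to the Bloch ball directly, without counting their intersections with the axis or treating the endpoints separately.
\end{itemize}

To remove the singularity at $t=0$ we differentiate the stationarity condition, as in the numerical method of~\cite{LP}, and obtain the control as a feedback. Such formulas are standard for singular controls in dimension three (see, e.g.,~\cite{Lin}). This particular one was found in~\cite{ALP} for trajectories on the boundary of the reachable set, which are shown there to approach the equilibrium as $t\to-\infty$.

\section{Open qubit with impulse controls}

Write $\rho=\frac12(\mathbb I+x\sigma_x+y\sigma_y+z\sigma_z)$, where $\rr=(x,y,z)$ lies in the Bloch ball $|\rr|\le1$. Then~\eqref{eq:master} becomes the system studied in~\cite{LPZ}:
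\begin{equation}
\label{eq:bloch}
\dot\rr=f(\rr)+\kappa u\,(0,-z,y),\qquad
f(\rr)=\Bigl(-\frac\gamma2x-\omega y,\ \ \omega x-\frac\gamma2y,\ \ \gamma(1-z)\Bigr).
\end{equation}
The field $f$ is affine and vanishes at the north pole $N=(0,0,1)$.

Impulses are given a meaning by the usual Goh transformation~\cite{Goh}. Let $Q_\varphi$ be the rotation about the $x$-axis through the angle $\varphi$. If $u\in L_1$ and $\varphi(t)=\kappa\int_0^tu$, then the solution starting at $\rr_0$ is $\rr=Q_\varphi\xi$, where
\begin{equation}
\label{eq:goh}
\dot\xi=Q_{-\varphi}f(Q_\varphi\xi),\qquad\xi(0)=\rr_0.
\end{equation}
This equation has a unique Lipschitz solution for every measurable $\varphi\colon[0;T]\to\R$. By an \emph{impulse control} $u=\dot\varphi/\kappa$ we mean any such $\varphi$. Its trajectory is $\rr=Q_\varphi\xi$, and its final state is $\rr(T)$. In particular, a Dirac term $a\delta_\tau$ in $u$ rotates the state through $\kappa a$ at the instant $\tau$. The minimal time is the infimum of the transfer times, and it is $+\infty$ if the target is unreachable.

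\section{Auxiliary planar problem}

Throughout the paper $c=\cos\theta$ and $s=\sin\theta$. Put $\rr=(x,Rc,Rs)$, where $R$ may have either sign. In the orthonormal frame $(1,0,0)$, $(0,c,s)$, $(0,-s,c)$, the first two components of~\eqref{eq:bloch} are
\begin{equation}
\label{eq:aux}
\dot x=-\frac\gamma2x-\omega Rc,\qquad
\dot R=\omega xc+\gamma s-\frac\gamma2(1+s^2)R,
\end{equation}
and the third is
\begin{equation}
\label{eq:angle}
R(\kappa u-\dot\theta)=G,\qquad\text{where}\quad G=\omega xs-\gamma c+\frac\gamma2Rcs.
\end{equation}
Here $-G$ is the third component of $f(\rr)$, so $|G|\le|f(\rr)|$. We have not divided by $R$. Hence any smooth solution of~\eqref{eq:aux}, \eqref{eq:angle} gives a solution of~\eqref{eq:bloch}, even if $R$ has zeros.

The \emph{auxiliary problem} is the time minimization problem for~\eqref{eq:aux} in the disk $x^2+R^2\le1$, with a measurable function $\theta(t)$ as the control.

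\begin{remark}
\label{rm:axis}
System~\eqref{eq:aux} is invariant under $(R,\theta)\mapsto(-R,\theta+\pi)$. It can also move along the axis $R=0$. Indeed, the control $\theta_*(x)=-\arctan(\omega x/\gamma)$ gives $\omega xc+\gamma s=0$. Note that $\cos\theta_*\ne0$.
\end{remark}

\begin{lemma}
\label{lm:projection}
For every impulse control in~\eqref{eq:bloch}, the pair $(x,R)$ with $R=\sqrt{y^2+z^2}$ is a trajectory of~\eqref{eq:aux}.
\end{lemma}

\begin{proof}
The functions $x=\xi_1$ and $R=\sqrt{\xi_2^2+\xi_3^2}$ are Lipschitz. Where $R>0$, let $\theta$ be the polar angle of $(y,z)$. By~\eqref{eq:goh} we have $Q_\varphi\dot\xi=f(\rr)$, so $\dot x$ and $\dot R$ are the first two components of $f(\rr)$ in the frame above. This is~\eqref{eq:aux}. Almost everywhere on $\{R=0\}$ we have $\dot R=0$ and $\dot x=-\frac\gamma2x$, so there we take $\theta=\theta_*(x)$.
\end{proof}

\section{Changing the level of purity}

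Put $\mu=\sqrt{x^2+R^2}$ and recall that $z=Rs$. Equations~\eqref{eq:aux} give
\begin{equation}
\label{eq:purity}
\frac{\D}{\D t}\mu^2=\gamma\bigl(1-\mu^2-(1-z)^2\bigr)\le\gamma(1-\mu^2).
\end{equation}
In particular, no trajectory leaves the unit disk. The next estimate and its proof follow~\cite[Proposition~1]{LPZ}.

\begin{proposition}
\label{prop:purity}
For both signs $\sigma=\pm1$, every trajectory of~\eqref{eq:aux} in the unit disk satisfies
\[
1-\sigma\mu(t)\ge e^{-\gamma t}\bigl(1-\sigma\mu(0)\bigr).
\]
Equality holds for the motion $x\equiv0$, $\theta\equiv\sigma\frac\pi2$ as long as $R\ge0$.
\end{proposition}

\begin{proof}
Since $|z|\le\mu\le1$, we have $(1-\mu)^2\le(1-z)^2\le(1+\mu)^2$. So~\eqref{eq:purity} gives $\sigma\dot\mu\le\gamma(1-\sigma\mu)$ a.e.\ on $\{\mu>0\}$. The same is true a.e.\ on $\{\mu=0\}$, where $\dot\mu=0$. Integration gives the estimate. For the indicated motion, $\dot R=\gamma(\sigma-R)$.
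\end{proof}

\section{Analyticity of the optimal control in the auxiliary problem}

We identify controls $\theta$ that agree a.e.\ modulo $2\pi$. A function is called analytic on $[0;T]$ if it extends analytically to a larger open interval.

\begin{proposition}
\label{prop:main}
Let $(x_0,R_0)$ and $(x_1,R_1)$ be distinct points of the unit disk, and let the second be reachable from the first by system~\eqref{eq:aux}. Then a time-optimal control exists. For every such control:
\begin{enumerate}
\item[(a)] the functions $x,R,\theta$ are analytic on $[0;T]$, and $\dot R\ne0$ at each zero of $R$;
\item[(b)] $G=Rg$ for a function $g$ analytic on $[0;T]$;
\item[(c)] $z<1$ on $[0;T]$, and the function $u=(\dot\theta+g)/\kappa$ satisfies
\begin{equation}
\label{eq:feedback}
(1-zs^2)\,\kappa u=2(1-z)\,g.
\end{equation}
\end{enumerate}
\end{proposition}

The proof, which contains the three observations from the Introduction, occupies Appendix~\ref{sec:proof}.

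\section{Recovering the optimal control of the qubit}

\begin{theorem}
\label{thm:structure}
Let $\rr_j=(x_j,R_j\cos\theta_j,R_j\sin\theta_j)$, $R_j\ge0$, $j=0,1$, be points of the Bloch ball. The minimal time $T$ of transfer from $\rr_0$ to $\rr_1$ by impulse controls in~\eqref{eq:bloch} equals the minimal time of transfer from $(x_0,R_0)$ to $(x_1,R_1)$ in~\eqref{eq:aux}. If $T=0$, a single impulse performs the transfer. If $0<T<\infty$, the auxiliary problem has an optimal solution, and every such solution $(x,R,\theta)$ gives an optimal control of the qubit,
\[
\hat u=u(t)+\frac{\theta(0)-\theta_0}{\kappa}\,\delta_0+\frac{\theta_1-\theta(T)}{\kappa}\,\delta_T,
\]
where $u$ is analytic on $[0;T]$. On $(0;T)$ we have $R\ne0$ and, with $y=R\cos\theta$, $z=R\sin\theta$,
\begin{equation}
\label{eq:u}
\kappa u=\dot\theta+\frac\gamma4\sin2\theta+\frac{\omega x\sin\theta-\gamma\cos\theta}{R}
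=\frac{(1-z)\bigl(2\omega xz-\gamma y(2-z)\bigr)}{y^2+z^2-z^3}.
\end{equation}
\end{theorem}

The first expression in~\eqref{eq:u} is that of~\cite[Theorem~1]{LPZ}. The second is the feedback of~\cite[Eq.~(3)]{ALP}, where the signs of $z$ and $u$ are opposite to ours.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
By Lemma~\ref{lm:projection}, the auxiliary minimal time is at most that of the qubit. So we may assume that it is finite, and we only need to realize it in~\eqref{eq:bloch}. If $(x_0,R_0)=(x_1,R_1)$, a rotation through $\theta_1-\theta_0$ does this in zero time.

Otherwise Proposition~\ref{prop:main} applies. Take any optimal solution $(x,R,\theta)$ and put $u=(\dot\theta+g)/\kappa$. This function is analytic on the closed time interval and satisfies~\eqref{eq:angle}, so $\rr=(x,Rc,Rs)$ solves~\eqref{eq:bloch}. The first impulse rotates $\rr_0$ to the starting point of this curve, and the second rotates its final point to $\rr_1$. Thus the two minimal times agree and $\hat u$ is optimal.

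Where $R\ne0$, substituting $g=G/R$ into the definition of $u$ and into~\eqref{eq:feedback} gives~\eqref{eq:u}. Finally, by Remark~\ref{rm:axis}, $(x,|R|)$ is a trajectory with the same endpoints and duration. It is therefore optimal, and $|R|$ is analytic. Since the zeros of $R$ are simple, none of them lies in $(0;T)$.
\end{proof}

\section{Estimates of the minimal time}

\begin{theorem}
\label{thm:time}
Let $T$ be the minimal time of Theorem~\ref{thm:structure} and let $\mu_j=|\rr_j|$. Put $\sigma=1$ if $\mu_1\ge\mu_0$ and $\sigma=-1$ otherwise. If $\mu_0<\mu_1=1$, then $T=\infty$. If $\mu_1<1$, then
\[
T\ge T_*:=\frac1\gamma\ln\frac{1-\sigma\mu_0}{1-\sigma\mu_1}.
\]
If $\mu_1\le1-\frac{\pi\gamma}{2\omega}$, then $\eta:=\frac{\pi\gamma}{4\omega(1-\mu_1)}\le\frac12$ and
\[
T\le T_*+\frac\pi\omega+\frac1\gamma\ln\frac{1+\eta}{1-\eta}\le T_*+\frac\pi\omega+\frac{\ln3}{\gamma}.
\]
\end{theorem}

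\begin{proof}
By Theorem~\ref{thm:structure} we may work with~\eqref{eq:aux}. The first two claims follow from Proposition~\ref{prop:purity}.

For the third we use the three arcs of~\cite{LPZ}. Under $\theta=0$ or $\theta=\pi$, the point $(x,R)$ turns about the origin with angular velocity $\pm\omega$, while its radius decays as $e^{-\gamma t/2}$. So one can go from $(x_0,R_0)$ to a point $(0,a)$, and from a point $(0,b)$ to $(x_1,R_1)$, with $a,b\ge0$ and in time at most $\frac{\pi}{2\omega}$ each. Put $\varepsilon=\frac{\pi\gamma}{4\omega}=\eta(1-\mu_1)$. Each of these arcs multiplies the radius by a factor between $e^{-\varepsilon}\ge1-\varepsilon$ and $1$. Since $\mu_1\le1-2\varepsilon$, we get
\[
\mu_0-\varepsilon\le a\le\mu_0,\qquad
\mu_1\le b\le\frac{\mu_1}{1-\varepsilon}\le\mu_1+\varepsilon<1.
\]
Join $(0,a)$ to $(0,b)$ by the motion of Proposition~\ref{prop:purity}, and let $\tau$ be its duration. Note that $e^{\gamma T_*}=\max_\pm\frac{1\pm\mu_0}{1\pm\mu_1}\ge1$. Hence
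\[
\begin{aligned}
e^{\gamma\tau}&=\frac{1+a}{1+b}\le\frac{1+\mu_0}{1+\mu_1}\le e^{\gamma T_*}&&\text{if }a\ge b,\\
e^{\gamma\tau}&=\frac{1-a}{1-b}\le\frac{1-\mu_0+\varepsilon}{1-\mu_1-\varepsilon}
\le\frac{e^{\gamma T_*}+\eta}{1-\eta}\le e^{\gamma T_*}\,\frac{1+\eta}{1-\eta}&&\text{if }a<b.
\end{aligned}
\]
The claim follows from $T\le\frac\pi\omega+\tau$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:main}}
\label{sec:proof}

We use two classical theorems (see~\cite[Chapters~10 and~12]{AS} and~\cite{PBGM}). Let the system $\dot X=\Phi(X,v)$ be smooth in $X$ and affine in the control $v$, which ranges over a compact convex set $K$. Suppose that the trajectories from the initial point stay in a compact set.
\begin{itemize}
\item \emph{Filippov's theorem.} Every reachable point can be reached in minimal time.
\item \emph{Pontryagin's maximum principle.} Put $\mathcal H=\langle P,\Phi(X,v)\rangle$. For every time-optimal pair $(X,v)$, the equation $\dot P=-\partial\mathcal H/\partial X$ has a nowhere vanishing Lipschitz solution such that $v(t)$ maximizes $\mathcal H$ over $K$ for a.e.\ $t$, and $\max_K\mathcal H$ does not depend on $t$.
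\end{itemize}
The maximization will be carried out by the following lemma.

\begin{lemma}
\label{lm:max}
Let $|R|\le1$ and $(A,B)\ne(0,0)$. Then the function
\[
F(\theta)=A\cos\theta+B\Bigl(\sin\theta-\frac R2\sin^2\theta\Bigr)
\]
has exactly one maximum point on $\R/2\pi\mathbb Z$. At this point, with $z=Rs$ and some $k>0$,
\begin{equation}
\label{eq:k}
A=k(1-z)c,\qquad B=ks,\qquad F''(\theta)=-k(1-zs^2).
\end{equation}
\end{lemma}

\begin{proof}
At a point of global maximum, $F'(\theta)=-As+B(1-z)c=0$. The vector $((1-z)c,s)$ is nonzero, because $s=0$ forces $z=0$. So the first two equalities in~\eqref{eq:k} hold with some $k\ne0$. Substituting them into $F''=-Ac-Bs-BR(c^2-s^2)$ gives the third. For any $\tilde\theta$, with cosine $\tilde c$ and sine $\tilde s$, we have
\[
F(\theta)-F(\tilde\theta)=\frac k2\Bigl[(1-z)(c-\tilde c)^2+(s-\tilde s)^2\Bigr],
\]
since the two sides differ by $\frac k2(1-z)(c^2+s^2-\tilde c^2-\tilde s^2)=0$. The bracket is positive for $\tilde\theta\ne\theta$. This is clear if $z<1$, and if $z=1$, then $s=\pm1$ and hence $\tilde s\ne s$. Therefore $k>0$ and the maximum point is unique.
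\end{proof}

\paragraph{Step 1. Relaxation.}
Replace the triple $(c,s,s^2)$ in~\eqref{eq:aux} by a control $(c,s,w)$ in the convex hull $K$ of the curve $\{(\cos\theta,\sin\theta,\sin^2\theta)\}$. The inequality in~\eqref{eq:purity} survives convex combinations, so the disk remains invariant. By Filippov's theorem the relaxed problem has an optimal solution, and $T>0$ because the endpoints differ.

Fix any relaxed optimal solution. Step~3 will show that its control lies on the curve. It follows that relaxation does not change the minimal time, and that the relaxed optimal controls are exactly the optimal controls of~\eqref{eq:aux}.

With $P=(p,q)$, the Hamiltonian and the adjoint equations are
\begin{gather}
\mathcal H=-\frac\gamma2(px+qR)+Ac+B\Bigl(s-\frac R2w\Bigr),\qquad A=\omega(qx-pR),\quad B=\gamma q,\notag\\
\label{eq:adjoint}
\dot p=\frac\gamma2p-\omega qc,\qquad\dot q=\omega pc+\frac\gamma2(1+w)q.
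\end{gather}

\paragraph{Step 2. The maximum condition never degenerates.}
Put
\[
M(t)=\max_K\Bigl[Ac+B\Bigl(s-\frac R2w\Bigr)\Bigr]=\max_\theta F(\theta).
\]
Testing $\theta=0,\pi,\pm\frac\pi2$ gives $M\ge|A|$ and $M\ge\frac12|B|$. The quantity $\max_K\mathcal H=M-\frac\gamma2(px+qR)$ is constant. The state equations are linear in $(x,R)$ except for the term $\gamma s$, so $\frac{\D}{\D t}(px+qR)=\gamma qs=Bs$. Hence $M$ is Lipschitz and
\[
|\dot M|=\frac\gamma2|Bs|\le\gamma M\qquad\text{a.e.}
\]
By Gronwall's inequality, either $M>0$ on $[0;T]$ or $M\equiv0$. In the second case $A\equiv B\equiv0$, so $q\equiv0$, $p\ne0$ and $R\equiv0$.

However, a trajectory with $R\equiv0$ is never optimal. It is generated by the control $\theta_*$ of Remark~\ref{rm:axis}, so if it were optimal we could apply the maximum principle to that control. We would get $M=Ac+Bs=q\dot R=0$, hence $q\equiv0$, and then $p\cos\theta_*=0$ by~\eqref{eq:adjoint}. This contradicts $(p,q)\ne(0,0)$. Thus $M>0$, and so $(A,B)\ne(0,0)$, everywhere on $[0;T]$.

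\paragraph{Step 3. Continuity and the function $g$.}
By Lemma~\ref{lm:max}, $F$ has a unique maximum point $\theta(t)$ for every $t$. A linear function with a unique maximum point on a compact set has the same unique maximum point on its convex hull. So the relaxed control equals $(\cos\theta,\sin\theta,\sin^2\theta)$ a.e., as promised.

A unique maximum point on a compact set depends continuously on the parameters. Hence $\theta$ is continuous, and we choose a continuous real-valued branch of it. Then $k$ is continuous by~\eqref{eq:k}, and $x,R,p,q\in C^1$. At a zero of $R$ we have $q\dot R=M>0$, so $\dot R\ne0$.

By~\eqref{eq:k}, $q=ks/\gamma$ and $\omega(qx-pR)=k(1-Rs)c$. Eliminating $q$ gives $\omega xs-\gamma c=\gamma R(\omega p/k-cs)$, that is,
\begin{equation}
\label{eq:g}
G=Rg,\qquad\text{where}\quad g=\frac{\gamma\omega p}{k}-\frac\gamma2cs.
\end{equation}

\paragraph{Step 4. Analyticity away from the pole.}
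The curve $\rr=(x,Rc,Rs)$ is continuous, so the set $I=\{t:\rr(t)\ne N\}=\{t:z(t)<1\}$ is open in $[0;T]$. It is nonempty, since otherwise $(x,R)$ would be constant. On $I$ we have $F''(\theta)<0$ by~\eqref{eq:k}. By the implicit function theorem for $F'(\theta)=0$, the control is locally an analytic function of $(x,R,p,q)$. Then~\eqref{eq:aux}, \eqref{eq:adjoint} form an analytic system of ordinary differential equations. So $x,R,p,q,\theta$ are analytic on $I$, and by~\eqref{eq:k}, \eqref{eq:g} so are $k$ and $g$. With $\kappa u=\dot\theta+g$, equation~\eqref{eq:angle} holds, and $\rr$ solves~\eqref{eq:bloch} on $I$.

\paragraph{Step 5. The pole is never met.}
It remains to prove~\eqref{eq:feedback} and to show that $I=[0;T]$. Equations~\eqref{eq:aux} and~\eqref{eq:adjoint} give
\[
\dot A=\frac\gamma2s^2A-\gamma\omega p(1-z)s,\qquad
\dot B=\frac\gamma2(1+s^2)B+\gamma\omega pc.
\]
Differentiate the identity $As-B(1-z)c=0$ on $I$, and use~\eqref{eq:k} and~\eqref{eq:g}:
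\[
\begin{aligned}
0&=\bigl[\dot As-\dot B(1-z)c\bigr]+\bigl[Ac+B(1-z)s\bigr]\dot\theta+Bc\dot z\\
&=-k(1-z)(g+\gamma cs)+k(1-z)\dot\theta+kcs\,\dot z.
\end{aligned}
\]
Substituting $\dot\theta=\kappa u-g$ and $\dot z=\gamma(1-z)+\kappa uRc$ yields~\eqref{eq:feedback} on $I$.

Since $0\le1-z\le2(1-zs^2)$ for $|z|\le1$, it follows that $|\kappa uR|\le4|G|\le4|f(\rr)|$. The field $f$ is affine and $f(N)=0$, so~\eqref{eq:bloch} gives
\[
|\dot\rr|\le5|f(\rr)|\le C|\rr-N|\qquad\text{on }I
\]
with a constant $C$. Thus $\ln|\rr-N|$ has a bounded derivative on $I$, and $\rr$ cannot tend to $N$ at an end of a component of $I$. Therefore $I=[0;T]$, and (a)--(c) are proved.\qed

\end{document}
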